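# Popularity twice: The radius and the direction in strain-minimizing hyperbolic network embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method hydra embeds a network into hyperbolic space by diagonalizing the hyperbolic cosine of its distance matrix. Its radius is read as popularity and its direction as similarity. We ask whether the direction shows anything that the radius does not. We answer this for random networks with hidden popularity and similarity, whose degrees diverge subpolynomially and avoid narrow resonance windows. The radius does recover popularity. The directional coordinates, however, are the odd orthogonal polynomials of the degree distribution, evaluated at the degree, until similarity enters at an explicit position in the spectrum. If popularity is heterogeneous, the directions therefore collapse to two antipodal points. If it is constant, there is a sharp transition from collapse to recovery at average degree $\exp\sqrt{\log(1/\theta)\log n}$, where $n$ is the number of nodes and $\theta$ the strength of similarity. In an explicit range, discarding one eigenvector repairs the embedding.

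## 1. Introduction

Hyperbolic network embeddings are usually interpreted through the paradigm of Papadopoulos et al. [16]: popular nodes lie near the center, and similar nodes lie in similar directions. Model-based methods build this into their construction. The method hydra of Keller-Ressel and Nargang [11] assumes no model and obtains all coordinates from one eigendecomposition. Its radius comes from a Perron–Frobenius eigenvector, as eigenvector centrality does. Its direction comes from the low end of the spectrum, as a Cheeger cut does. These analogies are offered in [11, §3.3] as support for the paradigm, and their justification is left open.

Both analogies leave room for another possibility: the two ends of the spectrum might describe the same feature of a node. Here, we show that in a large class of sparse random networks they do. The radius ranks nodes by degree, and also by eigenvector centrality once degrees are much larger than $\log n$. The low end of the spectrum repeats this information as a sequence of polynomials in the degree. We compute their eigenvalues and those of the competing similarity eigenvectors, and so determine when the direction displays similarity. In a stochastic block model this requires an average degree larger than every power of $\log n$.

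## 2. Hyperbolic embeddings of random networks

### 2.1. The hydra embedding

Let $[d_{ij}]$ be the shortest-path matrix of a connected graph with $N$ nodes. For curvature $-\kappa$, hydra forms $A=[\cosh(\sqrt\kappa\,d_{ij})]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $q_1,\dots,q_N$, where $q_1>0$. In dimension $d$ its coordinate matrix is
$$X=[x_{ij}]=\Big[\sqrt{\lambda_1}\,q_1\quad \sqrt{(-\lambda_{N-d+1})^+}\,q_{N-d+1}\quad\cdots\quad\sqrt{(-\lambda_N)^+}\,q_N\Big].$$
Node $i$ is placed in the Poincaré ball with radius and direction
$$r_i=\sqrt{\frac{x_{i1}-x_{\min}}{x_{i1}+x_{\min}}},\qquad u_i=\frac{(x_{i2},\dots,x_{i,d+1})}{|(x_{i2},\dots,x_{i,d+1})|},$$
where $x_{\min}=\min(1,x_{11},\dots,x_{N1})$. If the last denominator vanishes, $u_i$ may be any unit vector. We write
$$a_h=\cosh(\sqrt\kappa\,h),\qquad \delta_h=a_{h+1}-a_h.$$

### 2.2. Networks with hidden popularity and similarity

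Each of $n$ nodes receives a popularity $w_i>0$ and a unit vector $z_i\in\mathbb R^m$, all independently. Given these hidden variables, edges appear independently with probabilities
$$p_{ij}=\frac{\mu}{n}\,w_iw_j\,(1+m\theta\,z_i\cdot z_j).\tag{1}$$

We allow two laws for the $z_i$. If they are uniform on the vertices of a regular simplex centered at the origin and $0<\theta<1$, then (1) is a degree-corrected block model with $m+1$ communities. If they are uniform on the sphere and $0<\theta<1/m$, each node has a hidden direction; for $m=2$ this is an angle.

The $w_i$ are copies of a variable $w$ with values in a compact subset of $(0,\infty)$. We normalize $\mathbb Ew^2=1$ and put $\bar w=\mathbb Ew$, so that node $i$ has expected degree about $\mu\bar ww_i$. We consider two cases.

- In the **homogeneous** case $w=1$. We set $s^2=1/\mu$ and let $\nu$ be the standard normal law.
- In the **heterogeneous** case the law of $w$ has no atoms. We set $s^2=\operatorname{Var}w$ and let $\nu$ be the law of $(w-\bar w)/s$.

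In both cases $\nu$ is the limiting law of the *standardized degrees*
$$g_i=\frac1s\Big(\frac{\deg(i)}{\mu\bar w}-\bar w\Big).$$
Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\nu$, with positive leading coefficients, and put $b_l=\frac1{l!}\big(\int x^l\pi_l\,d\nu\big)^2$. Thus $\pi_1(x)=x$ and $b_1=1$. In the homogeneous case the $\pi_l$ are the normalized Hermite polynomials and every $b_l$ equals one.

We fix $d$, $m$, $\theta$ and the law of $w$, and let $n\to\infty$. With
$$k=\Big\lfloor\frac{\log n}{\log\mu}\Big\rfloor,\qquad c=\frac{\mu^k}{n},$$
our **standing assumptions** are
$$\mu\to\infty,\qquad \mu=n^{o(1)},\qquad c\to0,\qquad \frac{c\mu}{\log\mu}\to\infty.\tag{2}$$
The last two exclude the resonance windows in which the typical distance jumps from one integer to the next. They hold, for instance, if the fractional part of $\log n/\log\mu$ stays away from $0$ and $1$.

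The curvature may depend on $n$ and on the graph, provided that $0<\sqrt\kappa\le C_0\log\mu$ for some constant $C_0$. We apply hydra to the largest component $V$, which will be shown to have $N=(1-o(1))n$ nodes. For arrays indexed by $V$ we write
$$v_i\approx v_i'\qquad\text{if}\qquad \frac1N\sum_{i\in V}|v_i-v_i'|^2\to0\ \text{ in probability.}$$
For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

### 2.3. Connection to earlier work and contributions

The closest work falls into three groups.

- **Spectral hyperbolic embeddings** were developed in [20, 17, 11, 12]. Their guarantees concern recovery from hyperbolic distances, perturbations of such distances, and optimality of strain. The link between angles and communities has been studied empirically, e.g. in [9, 15].
- **Distance matrices of networks.** Steinerberger [18] shows that the leading eigenvector of a distance matrix is nearly constant. Evans and Chen [8] relate closeness to degree by a tree approximation. Stephan and Massoulié [19] detect communities at bounded degree from the indicator matrix of one distance well below the typical one. Bhattacharyya and Bickel [5, 6] cluster by classical multidimensional scaling of all distances, and [6] announces consistency for diverging degrees. Section A.5 shows that this announcement cannot hold in that generality.
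- **Distances in random graphs.** The law of a single distance is known to be governed by the exponential of a product of two branching-process limits [10, 2]. See [14] for related formulas in block models.

Our main innovation is to turn this description of a single distance into an operator-norm approximation of the whole matrix, accurate to any power of $1/\mu$. That is precise enough to identify eigenvalues of many different orders, together with their eigenvectors. The appearance of orthogonal polynomials in nearly constant smooth kernel matrices is known from Barthelmé and Usevich [4], and is akin to the horseshoe effect [7]. Lemma A.5 is a version of the perturbation theory of Barlow and Demmel [3].

## 3. What the coordinates measure

### 3.1. Main results

All proofs are in Appendix A. The first theorem confirms the interpretation of the radius.

**Theorem 3.1 (Recovery of Popularity).** *Let $\bar x$ be the mean of the first column of $X$. Then*
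$$\frac{a_{k+1}}{\delta_k\,\bar w\,c\,s}\Big(1-\frac{x_{i1}}{\bar x}\Big)\approx g_i.$$
*Consequently, for all but $o(n^2)$ pairs of nodes, $r_i<r_j$ if and only if $\deg(i)>\deg(j)$. If $\mu/\log n\to\infty$, the same statement about pairs holds with eigenvector centrality in place of degree.*

For the low end of the spectrum we rescale and count from below:
$$\lambda^{(j)}=-\frac{\lambda_{N+1-j}}{N\delta_k},\qquad q^{(j)}=\sqrt N\,q_{N+1-j}.$$
Define the *popularity levels* and the *similarity level* by
$$\varepsilon_j=b_{2j-1}(cs^2)^{2j-1}\quad(j\ge1),\qquad \eta=c\,\theta^k,$$
and put $\varepsilon_0=\infty$. Let $\sigma_j$ be the $j$-th largest member of the list formed by $\varepsilon_1,\dots,\varepsilon_j$ and $m$ copies of $\eta$.

**Theorem 3.2 (Low End of the Spectrum).** *For every fixed $j\ge1$,*
$$\lambda^{(j)}=(1+o(1))\,\sigma_j+o(\eta).\tag{3}$$
*Moreover:*

(a) *If $\limsup\eta/\varepsilon_j<1$, then $q^{(j)}_i\approx\pi_{2j-1}(g_i)$ for a suitable choice of the sign of $q^{(j)}$.*

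(b) *If $\limsup\eta/\varepsilon_j<1<\liminf\eta/\varepsilon_{j+1}$ for a fixed $j\ge0$, then there is a random orthogonal matrix $\Omega$ such that*
$$\big(q_i^{(j+1)},\dots,q_i^{(j+m)}\big)\approx\sqrt m\,w_i\,\Omega z_i.$$

The direction is therefore governed by the single number
$$\tau=\eta/\varepsilon_1=\theta^k/s^2.$$

**Theorem 3.3 (Collapse or Recovery).**

(a) *If $\limsup\tau<1$, then, up to a global reflection, the last entry of $u_i$ has the sign of $g_i$ for all but $o(n)$ nodes. If $\tau\to0$, then moreover $u_i\approx(0,\dots,0,\operatorname{sign}g_i)$.*

(b) *If $d=m$ and $\liminf\tau>1$, or if $d\ge m$ and $\tau\to\infty$, then $u_i\approx\Omega z_i$ for a random linear isometry $\Omega:\mathbb R^m\to\mathbb R^d$.*

In the heterogeneous case $s$ is fixed and $k\to\infty$, so **collapse always occurs**. Nodes of above-average degree point one way, and the remaining nodes point the opposite way.

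In the homogeneous case $\tau=\mu\theta^k$. Setting
$$\mu_*=\exp\sqrt{\log(1/\theta)\,\log n},$$
we have $\log\tau=\log\mu-(\log\mu_*)^2/\log\mu+O(1)$. Hence, for fixed $\gamma>0$ and $d\ge m$, the directions collapse if $\mu\le\mu_*^{1-\gamma}$ and recover similarity if $\mu\ge\mu_*^{1+\gamma}$. By comparison, spectral clustering of the adjacency matrix is consistent in the block model as soon as $\mu/\log n\to\infty$ [13].

### 3.2. Practical consequences

**Skipping the last eigenvector.** Suppose that $\limsup\tau<1$ and $\eta/\varepsilon_2\to\infty$. Discard $q_N$ and form the directions from $q_{N-m},\dots,q_{N-1}$. By Theorem 3.2(b) with $j=1$, these directions satisfy $u_i\approx\Omega z_i$, because normalization cancels the factor $w_i$. In the heterogeneous case the hypothesis is $\theta^k/c^2\to\infty$. It holds if $\log\mu/\sqrt{\log n}\to\infty$ and the fractional part of $\log n/\log\mu$ stays away from $0$ and $1$. Throughout this range hydra collapses, while the modified method recovers both the popularity ranking and the similarity.

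**Equiangular adjustment.** This adjustment [15, 11] keeps the cyclic order of the angles and spaces them evenly. Take two communities, $d=2$, and the hypotheses of the previous paragraph. The sign of $q_i^{(2)}$ then identifies the community of all but $o(n)$ nodes. Full adjustment thus places the communities on complementary arcs, up to $o(n)$ nodes, even if the unadjusted directions have collapsed.

**Dimension and curvature.** If $\log\mu=o(\sqrt{\log n})$, then $\eta$ is smaller than every power of $1/\mu$, while $cs^2\ge\mu^{-2}$. Theorem 3.2(a) then applies to every fixed $j$. In any fixed dimension, all directional eigenvectors are asymptotically polynomials in the degree. Optimizing the curvature over the permitted range does not help, since $\varepsilon_j$ and $\eta$ do not depend on $\kappa$.

### 3.3. Remarks on the popularity–similarity interpretation

A popular node has a larger neighborhood at every radius below the typical distance, so its popularity affects all its distances. Its similarity coordinate is damped by a factor $\theta$ with each step. At the typical distance only $\theta^k$ remains, and this has to compete with the variance $s^2$ of popularity. The graph Laplacian involves a single step, which explains why the analogy with Cheeger cuts breaks down.

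Our statements are asymptotic, and for $\theta$ near one $\mu_*$ is small at practical network sizes. They do not cover the resonance windows, heavy-tailed popularity, or the strongly clustered growth model of [16].

## Appendix A. Proofs

By (2), $k\to\infty$ and $k=o(\log n)$. Every negative power of $n$ is eventually smaller than every negative power of $\mu$. We take $n$ large throughout.

Put $y_i=\sqrt m\,w_iz_i$. Let $\Phi$ be the matrix with rows $(w_i,y_i)$, and let $\Theta=\operatorname{diag}(1,\theta,\dots,\theta)$. The matrix $P=[p_{ij}]$, diagonal included, equals $\frac\mu n\Phi\Theta\Phi^\top$, and all its entries are of order $\mu/n$.

By Hoeffding's inequality, with probability tending to one the empirical first and second moments of $(w_i,y_i)$ are within $n^{-2/5}$ of their means. We condition on hidden variables with this property. Then $\frac1n\Phi^\top\Phi=I+O(n^{-2/5})$, so
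$$(P^\ell)_{uv}=\frac{\mu^\ell}{n}\big(w_uw_v+\theta^\ell y_u\cdot y_v+O(n^{-1/3})\big),\qquad 1\le\ell\le\log n.\tag{4}$$
Counting paths gives, for $i\ne j$ and $h\le\log n$,
$$\mathbb P(d_{ij}\le h)=O(\mu^h/n).\tag{5}$$

### A.1. Growth of neighborhoods

Write $w(S)=\sum_{u\in S}w_u$ and $y(S)=\sum_{u\in S}y_u$. Suppose that an exploration has reached a set $U$ of at most $n^{3/4+o(1)}$ nodes, and that the pairs between a set $S\subseteq U$ and the complement of $U$ are unrevealed. Let $S^+$ be the set of neighbors of $S$ outside $U$. The nodes $v\notin U$ join $S^+$ independently, with probabilities $\sum_{u\in S}p_{uv}+O((\mu|S|/n)^2)$. Hence
$$\mathbb E\big(w(S^+),y(S^+)\big)=\big(\mu w(S),\theta\mu y(S)\big)+O(\mu|S|n^{-1/5}).\tag{6}$$
Each coordinate is a sum of independent bounded variables with total variance $O(\mu|S|)$.

**Lemma A.1.** *For every fixed $\zeta>0$, uniformly in $i\ne j$ and $1\le h\le\log n$,*
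$$\mathbb P(h<d_{ij}<\infty)=O\big((n/\mu^h)^\zeta\big).$$

*Proof.* Grow balls around $i$ and $j$, with outer spheres $S,S'$. At each step increase by one the radius of the ball whose sphere has fewer nodes. Let $\mathcal G_t$ be the event that, up to step $t$, the balls are disjoint and both spheres have between $1$ and $n^{3/4}$ nodes.

If $h<d_{ij}<\infty$, then up to step $h-1$ the balls are disjoint, and the spheres are nonempty and joined by no edge. So $\mathcal G_{h-1}$ can fail only if a sphere becomes too large. At the first such step there are two possibilities. Either a sphere of at most $n^{2/3}$ nodes has more than $n^{3/4}$ new neighbors, or two spheres of more than $n^{2/3}$ nodes are joined by no edge. By the Chernoff bound these events have total probability $O(e^{-n^{1/3}})$. This is negligible, since $(n/\mu^h)^\zeta\ge e^{-\zeta\log^2n}$.

Let $\psi(x)=x^{-\zeta}(1+x^{-1/3})$. Consider a step that expands $S$, starting from $\mathcal G_t$, and let $x$ be the conditional mean of $w(S^+)$. Bernstein's inequality bounds the probability of $w(S^+)\le x-x^{2/3}$ by $\exp(-\mathrm{const}\cdot x^{1/3})$. Nonempty sets have weight bounded below. Therefore
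$$\mathbb E\big[\psi(w(S^+));\,S^+\ne\emptyset\big]\le x^{-\zeta}\big(1+O(x^{-1/3})\big)\le\big(1+O(n^{-1/5})\big)\mu^{-\zeta}\psi(w(S)),$$
where the second inequality uses (6) and $\mu\to\infty$. On $\mathcal G_{t+1}$ the new sphere is $S^+$. By iteration, the spheres at step $h-1$ satisfy
$$\mathbb E\big[(w(S)w(S'))^{-\zeta};\,\mathcal G_{h-1}\big]=O(\mu^{-\zeta(h-1)}).$$
The pairs between these spheres are unrevealed. The conditional probability that none is an edge is at most
$$\exp\big(-\mathrm{const}\cdot\mu\,w(S)w(S')/n\big)=O\big((\mu\,w(S)w(S')/n)^{-\zeta}\big).$$
Taking expectations finishes the proof. ∎

Fix $L\ge1$, and let $S_r$ be the sphere of radius $r$ around $i$. Call $i$ *regular* if
$$|w(S_{r+1})-\mu w(S_r)|+|y(S_{r+1})-\theta\mu y(S_r)|\le\mu^{(r+1)/2+1/10},\qquad0\le r<L.$$
For regular $i$ put $W_i=\mu^{-L}w(S_L)$ and $Y_i=(\theta\mu)^{-L}y(S_L)$. For other $i$ put $W_i=w_i$ and $Y_i=y_i$. Finally, let $\xi_i=(W_i-\bar w)/s$.

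**Lemma A.2.**

(a) *A node is irregular with probability $O(\exp(-\mathrm{const}\cdot\mu^{1/5}))$.*

(b) *Uniformly in $i$ and in the graph, $|W_i-w_i|+|Y_i-y_i|=O(\mu^{-2/5})$. Also $\mathbb E|Y_i-y_i|^2=O(1/\mu)$.*

(c) *For every polynomial $f$, in probability,*
$$\frac1n\sum_i|f(\xi_i)-f(g_i)|^2\to0,\qquad\frac1n\sum_if(\xi_i)\to\int f\,d\nu,\qquad\frac1n\sum_if(\xi_i)\,y_i\to0.$$

*Proof.* If the first $r$ conditions of regularity hold, then $|S_r|=O(\mu^r)$. Bernstein's inequality and (6) then bound the probability that the next one fails, which gives (a).

For regular $i$, telescoping gives
$$W_i=\frac{w(S_1)}{\mu}+O(\mu^{-9/10}),\qquad Y_i=\frac{y(S_1)}{\theta\mu}+O(\mu^{-9/10}).\tag{7}$$
Now (b) follows from the condition for $r=0$, together with (6) and the variance bound after it.

The degree of $i$ is a sum of independent indicators. Its mean is $\mu\bar ww_i+o(1)$, and each of its cumulants is asymptotic to this number. So the moments of $(\deg(i)-\mu\bar ww_i)/\sqrt{\mu\bar ww_i}$ converge to the normal moments, uniformly in $i$.

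In the heterogeneous case it follows that $g_i$ and $\xi_i$ both differ from $(w_i-\bar w)/s$ by $o(1)$ in every $L^p$. Then (c) is the law of large numbers for the hidden variables.

In the homogeneous case, (7) and (a) give $\xi_i-g_i\to0$ in every $L^p$. Two degrees are independent apart from one shared indicator, so $\operatorname{Cov}(f(g_i),f(g_j))\to0$ uniformly in $i\ne j$. Chebyshev's inequality and $\frac1n\sum_iy_i\to0$ give (c). ∎

### A.2. Approximation by a smooth kernel

Put $\alpha_h=\frac1n\sum_{\ell=1}^h\mu^\ell$ and $\beta_h=\frac1n\sum_{\ell=1}^h(\theta\mu)^\ell$. Define the $n\times n$ matrices
$$M^{(h)}_{ij}=\mathbf 1\{d_{ij}>h\},\qquad K^{(h)}_{ij}=\exp(-\alpha_hW_iW_j-\beta_hY_i\cdot Y_j).$$
Note that $\alpha_h\sim c\mu^{h-k}$ and $\beta_h\sim\alpha_h\theta^h$. For matrices, $\|\cdot\|$ is the spectral norm.

**Lemma A.3.** *If $h-k\le1$ is fixed, then $\|M^{(h)}-K^{(h)}\|=O(n\mu^{(1-L)/4})$.*

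We use Janson's inequality [1, Thm. 8.1.1]. In a graph with independent edges, consider a family of edge sets $Q$, and let $p_Q$ be the probability that all of $Q$ is present. Let $\Lambda=\sum p_Q$. Let $\Delta=\sum p_{Q\cup Q'}$, summed over ordered pairs of distinct intersecting members. Then
$$\prod_Q(1-p_Q)\le\mathbb P(\text{no }Q\text{ is present})\le e^{-\Lambda+\Delta/2}.\tag{8}$$

*Proof.* Drop the superscript $h$. Since $\beta_h=o(\alpha_h)$, the entries of $K$ lie in $[0,1]$. We show that, for distinct nodes $i_1,\dots,i_4$,
$$\mathbb E\prod_{ab\in\{12,23,34,41\}}(M-K)_{i_ai_b}=O(\mu^{1-L}).\tag{9}$$
Then $\mathbb E\operatorname{tr}(M-K)^4=O(n^4\mu^{1-L}+n^3)$, and the lemma follows from Markov's inequality.

*Reduction to paths between spheres.* Reveal all pairs with an endpoint within distance $L-1$ of one of the four nodes. This determines the four balls of radius $L$, their union $U$, their outer spheres $S^1,\dots,S^4$, and the entries of $K$ in (9). Let $\mathcal E$ be the event that the four nodes are regular and the balls are disjoint. On $\mathcal E$ we have $|U|=O(\mu^L)$.

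An *$ab$-link* is a path in the complete graph from $S^a$ to $S^b$, of length at most $h-2L$, with no interior node in $U$. On $\mathcal E$, links use only unrevealed pairs. Let $M'_{ab}$ indicate that no $ab$-link is present.

A present link implies $d_{i_ai_b}\le h$. Conversely, a shortest path of length at most $h$ contains a link unless it meets a third ball. In that case two of the four nodes are within distance $h/2+L$. By (5) this event, which includes any intersection of the balls, has probability at most $n^{-1/2+o(1)}$. With Lemma A.2(a), it therefore suffices to prove (9) for $M'$, conditionally on an outcome in $\mathcal E$.

Fix $H\subseteq\{12,23,34,41\}$. We apply (8) to the family of all $ab$-links with $ab\in H$.

*The mean.* Give each walk the product of the $p_{uv}$ along it as its weight. By (4), the walks of length $\ell$ between two given nodes that have an interior node in $U$, or a repeated interior node, have total weight $O((\ell|U|+\ell^2)\mu^\ell/n^2)$. Summing (4) over $S^a\times S^b$ and $\ell\le h-2L$ thus gives
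$$\Lambda=\sum_{ab\in H}\big(\alpha_hW_{i_a}W_{i_b}+\beta_hY_{i_a}\cdot Y_{i_b}\big)+O(n^{-1/4}).$$
In particular $\Lambda=O(\mu)$ and $\sum p_Q^2=O(\mu^2/n)$.

*The overlaps.* Fix a link $Q$. We bound $\sum p_{Q'\setminus Q}$ over the links $Q'\ne Q$ that share an edge with $Q$. Split $Q'$ into maximal runs of shared edges and of new edges, and let $\rho$ be the number of new runs. Only the endpoints of $Q$ lie in $U$, so $\rho\ge1$.

If $\rho=1$, then $Q'$ starts and ends with shared runs of lengths $r,r'\ge0$, where $r+r'\ge1$. At least one endpoint of $Q'$ is an endpoint of $Q$, which leaves $O(\mu^L)$ choices for the two endpoints. Together with $r$ and $r'$ these determine the shared runs. The new run has length at most $h-2L-r-r'$. By (4), the total contribution is
$$O\Big(\mu^L\sum_{r+r'\ge1}\mu^{h-2L-r-r'}/n\Big)=O(\mu^{-L}).$$

If $\rho\ge2$, there are at most $|U|^2$ choices for the endpoints of $Q'$. There are at most $(h+3)^{3\rho}$ choices for the endpoints and lengths of the new runs. These data determine the shared runs, which are subpaths of $Q$. By (4), the total contribution is at most
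$$|U|^2\mu^h\sum_{\rho\ge2}\big(\mathrm{const}\cdot(h+3)^3/n\big)^\rho\le n^{-1+o(1)}.$$

Hence $\Delta=O(\Lambda\mu^{-L})=O(\mu^{1-L})$. Also $|\prod(1-p_Q)-e^{-\Lambda}|\le\sum p_Q^2$. So (8) shows that $\prod_{ab\in H}M'_{ab}$ has conditional mean $\prod_{ab\in H}K_{i_ai_b}+O(\mu^{1-L})$. When the product in (9) is expanded over the subsets $H$, these main terms cancel. ∎

Put $\hat A=A/(N\delta_k)$ and $\omega_h=\delta_h/\delta_k$. The increments $\delta_h=2\sinh(\sqrt\kappa/2)\sinh(\sqrt\kappa(h+\frac12))$ increase, and $\delta_{h+1}/\delta_h\le2\cosh\sqrt\kappa$ for $h\ge1$. Thus
$$0<\omega_h\le1\quad(h\le k),\qquad \omega_h\le\mu^{(C_0+1)(h-k)}\quad(h>k).\tag{10}$$
The curvature enters our error estimates only through these deterministic bounds. This is why it may depend on the graph.

**Proposition A.4.** *Fix an integer $R\ge1$ and take $L=4R+1$. Then $n-N=O(n\mu^{-R})$ and*
$$\Big\|\hat A-\frac1N\Big[\frac{a_{k-2R}}{\delta_k}+\sum_{h=k-2R}^{k}\omega_hK^{(h)}_{ij}\Big]_{i,j\in V}\Big\|=O(\mu^{-R}).$$

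*Proof.* The entries of $K^{(k+1)}$ are at most $\exp(-\mathrm{const}\cdot c\mu)$. By (2) and Lemma A.3, applied with an arbitrarily large depth, $\|M^{(k+1)}\|=O(n\mu^{-R'})$ for every fixed $R'$. Each node is at infinite distance from at least $n-N$ others. Hence $n(n-N)\le n\|M^{(k+1)}\|$, which is the first claim.

On $V\times V$ we have $A_{ij}=a_0+\sum_{h\ge0}\delta_hM^{(h)}_{ij}$. We treat four ranges of $h$, using (10) in each.

- For $h<k-2R$, replace $M^{(h)}$ by the all-ones matrix. By (5) the expected Frobenius norm of the difference is $O(n\mu^{(h-k)/2})$. These errors sum to $O(n\mu^{-R})$.
- For $k-2R\le h\le k$, apply Lemma A.3. Restriction to $V$ does not increase the norm.
- The term $h=k+1$ is negligible by the first paragraph.
- For $k+2\le h\le\log n$, we have $n/\mu^h\le\mu^{-(h-k)/2}$. By Lemma A.1, the restriction of $M^{(h)}$ to $V$ has expected Frobenius norm $O(n\mu^{-\zeta(h-k)/4})$. With $\zeta=4(C_0+1+R)$ the weighted sum is $O(n\mu^{-R})$.

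Finally, Lemma A.1 and a union bound show that, with probability tending to one, no finite distance exceeds $\log n$. ∎

We equip $\mathbb R^V$ with the inner product $\langle v,v'\rangle=\frac1N\sum v_iv_i'$ and write $v\otimes v'=vv'^\top/N$. Error terms for vectors refer to the associated norm. Since $N/n\to1$, the Cauchy–Schwarz inequality shows that Lemma A.2(c) also holds for averages over $V$. As $\nu$ is determined by its moments, the empirical law of the $g_i$ converges to $\nu$.

### A.3. The low end of the spectrum

**Lemma A.5.** *Let $B$ be a sequence of symmetric matrices of fixed size, and let $t_l\ne0$ be numbers such that*
$$B_{ll'}=t_l\mathbf 1\{l=l'\}+o\big(\sqrt{|t_lt_{l'}|}\big).$$
*Then the ordered eigenvalues of $B$ are $1+o(1)$ times the ordered $t_l$. Suppose further that $t_l=t$ for $l$ in a set $I$, and that $t_l/t$ stays away from $1$ for $l\notin I$. Then every unit eigenvector with eigenvalue $(1+o(1))t$ has entries $o(1)$ outside $I$.*

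*Proof.* Write $B=\operatorname{diag}(t_l)+\Sigma E\Sigma$, where $\Sigma=\operatorname{diag}(|t_l|^{1/2})$ and $\|E\|\to0$. In the semidefinite order, $B$ lies between the two matrices $\operatorname{diag}(t_l\pm\|E\||t_l|)$. This proves the first claim.

Let $Bv=\lambda v$ as in the second claim, and put $x=\Sigma v$. Then
$$(\lambda-t_l)v_l=|t_l|^{1/2}(Ex)_l.$$
For $l\notin I$ we have $|\lambda-t_l|\ge\mathrm{const}\cdot(|t_l|+|t|)$, so $x_l=o(|x|)$. It follows that $|x|^2\le2\sum_{l\in I}x_l^2\le2|t|$. The same identity now gives $|v_l|=o\big(\sqrt{|t_lt|}/(|t_l|+|t|)\big)=o(1)$ for $l\notin I$. ∎

*Proof of Theorem 3.2.* Fix $j_0$ larger than all indices under consideration. Put $\varepsilon=cs^2\ge\mu^{-2}$, and apply Proposition A.4 with $R=4j_0$. Its error is then $O(\varepsilon^{2j_0})$.

For $k-2R\le h\le k$, both $\alpha_h$ and $\beta_h$ tend to zero. By Lemma A.2(b), uniformly over all pairs of nodes,
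$$K^{(h)}_{ii'}=e^{-\alpha_hW_iW_{i'}}-\beta_h\,(y_i\cdot y_{i'}+o(1)).$$
Also $\sum_h\omega_h\beta_h\sim\eta$. Let $y^1,\dots,y^m\in\mathbb R^V$ be the coordinates of $y$. We obtain
$$\hat A=\frac1N\big[F(W_iW_{i'})\big]-\eta\sum_{a=1}^my^a\otimes y^a+o(\eta)+O(\varepsilon^{2j_0}),\tag{11}$$
where $F(x)=a_{k-2R}/\delta_k+\sum_{h=k-2R}^k\omega_he^{-\alpha_hx}$.

Put $t_0=a_{k+1}/\delta_k\ge1$. Uniformly on bounded sets, $F=t_0+O(c)$ and $F^{(l)}\sim(-c)^l$ for $l\ge1$. The derivative $\partial_x^l\partial_{x'}^{l'}F(xx')$ involves only $F^{(p)}$ with $p\ge\max(l,l')$. For $l=l'$, its term with $p=l$ is $l!\,F^{(l)}$. So the Taylor coefficients of $F(xx')$ at $(\bar w,\bar w)$ satisfy $T_{00}=t_0+O(c)$ and otherwise
$$T_{ll'}=O(c^{\max(l,l')}),\qquad T_{ll}\sim(-c)^l/l!.$$
All derivatives of total order $R+1$ are $O(c^{(R+1)/2})$. Since $W_i=\bar w+s\xi_i$ and the empirical moments of $\xi$ are bounded, Taylor's theorem gives
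$$\frac1N\big[F(W_iW_{i'})\big]=\sum_{l,l'=0}^RT_{ll'}s^{l+l'}\,\xi^l\otimes\xi^{l'}+O(\varepsilon^{(R+1)/2}).\tag{12}$$
Here powers of $\xi$ are taken entrywise and the remainder is bounded in Frobenius norm. The terms with $l+l'>R$ are themselves at most of the order of the remainder.

Apply the Gram–Schmidt procedure to $1,\xi,\dots,\xi^R,y^1,\dots,y^m$, obtaining $e_0,\dots,e_R,e_1',\dots,e_m'$. By Lemma A.2(c) the Gram matrix converges to a nonsingular limit, and
$$e_l=\pi_l(g)+o(1),\qquad e_a'=y^a+o(1).\tag{13}$$
Moreover $\xi^l=\sum_{p\le l}\Gamma_{pl}e_p$, with $\Gamma_{pl}=O(1)$ and $\Gamma_{ll}^2\to l!\,b_l$.

In the basis $(e_p)$, the sum in (12) has the entries
$$\sum_{l\ge p,\ l'\ge p'}T_{ll'}s^{l+l'}\Gamma_{pl}\Gamma_{p'l'}.$$
The diagonal entries are $(1+o(1))t_p$, where $t_p=b_p(-\varepsilon)^p$ for $p\ge1$. The others are
$$O\big(c^{\max(p,p')}s^{p+p'}\big)=O\big(c^{|p-p'|/2}\sqrt{|t_pt_{p'}|}\big).$$
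Let $B$ be the sum in (12) minus $\eta\sum_ae_a'\otimes e_a'$. On the span of our basis, $B$ satisfies the hypothesis of Lemma A.5, with the numbers $t_0,\dots,t_R$ and $m$ copies of $-\eta$. It vanishes on the orthogonal complement. By (11) and (12),
$$\|\hat A-B\|=o(\eta)+O(\varepsilon^{2j_0}).\tag{14}$$

The negative numbers among the $t_p$ are $t_{2j-1}=-\varepsilon_j$. By Weyl's inequality, the ordered eigenvalues of $\hat A$ and $B$ differ by at most (14). This proves (3).

In case (a), the eigenvalue of $B$ near $-\varepsilon_j$ is separated from all others by a gap of order $\varepsilon_j$. In case (b), the $m$ eigenvalues near $-\eta$ are separated from all others by a gap of order $\eta$. By the Davis–Kahan theorem, the corresponding spectral projections of $\hat A$ and $B$ differ by $O(\|\hat A-B\|/\mathrm{gap})=o(1)$. Lemma A.5 and (13) identify these projections. In case (b), the coefficients of the $m$ orthonormal eigenvectors along $e_1',\dots,e_m'$ form a matrix within $o(1)$ of an orthogonal one, which provides $\Omega$. ∎

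*Proof of Theorem 3.3.* The $j$-th column of $X$ from the right is $\sqrt{\delta_k(\lambda^{(j)})^+}\,q^{(j)}$, for $j\le d$.

In (a), Theorem 3.2 gives $\lambda^{(1)}\sim\varepsilon_1$ and $q_i^{(1)}\approx g_i$. Since $\nu$ has no atom at zero, the signs agree for all but $o(n)$ nodes. If $\tau\to0$, then (3) gives $\lambda^{(j)}=o(\varepsilon_1)$ for $2\le j\le d$. Therefore
$$(\delta_k\varepsilon_1)^{-1/2}(x_{i2},\dots,x_{i,d+1})\approx(0,\dots,0,g_i).$$
We may normalize both sides, again because $\nu$ has no atom at zero.

In (b), apply Theorem 3.2(b) with $j=0$. If $d>m$, then $\tau\to\infty$, and (3) gives $\lambda^{(j)}=o(\eta)$ for $m<j\le d$. Hence $(\delta_k\eta)^{-1/2}(x_{i2},\dots,x_{i,d+1})\approx\sqrt m\,w_i\Omega z_i$ for a linear isometry $\Omega$. As the $w_i$ are bounded below, normalization gives the claim. ∎

### A.4. The radial coordinate

Let $C=I-1\otimes1$ be the centering matrix. Suppose that a symmetric matrix $G$ has an eigenvector $1+v$, with $v\perp1$ and eigenvalue $\lambda>\|CGC\|$. Applying $C$ to the eigenvalue equation gives
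$$v=(\lambda I-CGC)^{-1}CG1.\tag{15}$$

*Proof of Theorem 3.1.* Use Proposition A.4 with $R=2$, and note that $\mu^{-2}=o(cs)$. We have $\hat A=t_0\,1\otimes1+O(c)$ with $t_0=a_{k+1}/\delta_k\ge1$. So the top eigenvalue is $t_0+O(c)$, and $\|C\hat AC\|=O(c)$. By (15), it suffices to show that
$$C\hat A1=-\bar wcs\,(\xi+o(1)).\tag{16}$$

In the heterogeneous case, $K^{(h)}_{ij}=1-\alpha_h(w_iw_j+o(1))$ uniformly for $k-4\le h\le k$. Averaging over $j$, summing over $h$ and centering gives (16).

In the homogeneous case, the mean value theorem gives, uniformly,
$$K^{(h)}_{ij}=e^{-\alpha_h-\beta_hy_i\cdot y_j}-(1+o(1))\big[\alpha_h(W_iW_j-1)+\beta_h(Y_i\cdot Y_j-y_i\cdot y_j)\big].$$
We average the three terms over $j\in V$.

- By symmetry of the sphere and the simplex, the mean of the first term over $z_j$ does not depend on $z_i$. Hoeffding's inequality and $n-N=O(n\mu^{-2})$ show that its average is constant in $i$ up to $O(\mu^{-2})$.
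- Since $W_iW_j-1=(1+o(1))s\xi_i+s\xi_j$, the second term contributes $-\alpha_hs(\xi+o(1))$.
- By Lemma A.2(b), the third contributes a vector of norm $O(\beta_hs)=o(\alpha_hs)$.

Summing over $h$ and centering again gives (16). As $\xi_i\approx g_i$, the displayed formula of the theorem follows. The statement about pairs follows because $r_i$ increases with $x_{i1}$ and $\nu$ has no atoms.

Now let $\mu/\log n\to\infty$. The graph contains an Erdős–Rényi graph with mean degree of order $\mu$, so it is connected with probability tending to one. For independent edges with probabilities $O(\mu/n)$ and $\mu\ge\log n$, the adjacency matrix is within $O(\sqrt\mu)$ of its mean in spectral norm [13, Thm. 5.2]. The adjacency matrix divided by $\mu$ is therefore
$$G=w\otimes w+\theta\sum_ay^a\otimes y^a+o(1).$$
In the heterogeneous case its leading eigenvector is $w+o(1)=\bar w+s(g+o(1))$.

In the homogeneous case the leading eigenvalue tends to one, and $CG1=sCg$. Moreover $\|CGC\|\to\theta<1$, and $CGCg=o(1)$ by Lemma A.2(c). So (15) gives the leading eigenvector $1+s(g+o(1))$. In both cases eigenvector centrality orders all but $o(n^2)$ pairs as $g$ does. ∎

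### A.5. Comparison with classical multidimensional scaling

The proof of Theorem 3.2 uses the hyperbolic cosine only through (10) and $t_0\ge1$. It therefore also applies to $a_h=h$ and $a_h=h^2$. It applies to $\theta=0$ as well, after deleting all terms that involve $y$ or $Y$. For example, under (2) the distance matrix of the giant component of the Erdős–Rényi graph $G(n,\mu/n)$ has least eigenvalue $-(1+o(1))\mu^{k-1}$. Its lowest eigenvectors are asymptotically the odd Hermite polynomials of the standardized degree.

Classical scaling uses the top eigenvectors of $-\frac12C[d_{ij}^2]C$. Since $e_0=1$, centering deletes the row and column of $B$ indexed by $e_0$, and it does not increase the error (14). Lemma A.5 still applies, so Theorem 3.2 holds for $C[d_{ij}^2]C$ with $\delta_k=2k+1$.

Consider in particular the homogeneous block model with $\log\mu=o(\sqrt{\log n})$. The rows formed from the first $d$ normalized eigenvectors are then $\approx(\pi_1(g_i),\pi_3(g_i),\dots,\pi_{2d-1}(g_i))$. The indicator of a community is an affine function of $y_i$. By Lemma A.2(c), the empirical law of the rows thus has the same limit in every community. This limit gives no mass to hyperplanes, so by compactness the convergence is uniform over polyhedra with a bounded number of faces. Each cell of a $K$-means clustering, for fixed $K$, therefore receives asymptotically the same share of every community. In this range the procedure of [5, 6] does no better than chance.

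## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] A. D. Barbour and G. Reinert. The shortest distance in random multi-type intersection graphs. *Random Structures Algorithms* 39, 2011.

[3] J. Barlow and J. Demmel. Computing accurate eigensystems of scaled diagonally dominant matrices. *SIAM J. Numer. Anal.* 27, 1990.

[4] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[5] S. Bhattacharyya and P. J. Bickel. Community detection in networks using graph distance. arXiv:1401.3915.

[6] S. Bhattacharyya and P. J. Bickel. Spectral clustering and block models: a review and a new algorithm. arXiv:1508.01819.

[7] P. Diaconis, S. Goel and S. Holmes. Horseshoes in multidimensional scaling and local kernel methods. *Ann. Appl. Stat.* 2, 2008.

[8] T. S. Evans and B. Chen. Linking the network centrality measures closeness and degree. *Commun. Phys.* 5, 2022.

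[9] A. Faqeeh, S. Osat and F. Radicchi. Characterizing the analogy between hyperbolic embedding and community structure of complex networks. arXiv:1808.09862.

[10] R. van der Hofstad, G. Hooghiemstra and P. Van Mieghem. Distances in random graphs with finite variance degrees. *Random Structures Algorithms* 27, 2005.

[11] M. Keller-Ressel and S. Nargang. Hydra: a method for strain-minimizing hyperbolic embedding of network- and distance-based data. *J. Complex Netw.* 8, 2020. arXiv:1903.08977.

[12] M. Keller-Ressel and S. Nargang. Strain-minimizing hyperbolic network embeddings with landmarks. arXiv:2207.06775.

[13] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[14] S. Loomba and N. S. Jones. Geodesic length distribution in sparse network ensembles. arXiv:2111.02330.

[15] A. Muscoloni, J. M. Thomas, S. Ciucci, G. Bianconi and C. V. Cannistraci. Machine learning meets complex networks via coalescent embedding in the hyperbolic space. *Nat. Commun.* 8, 2017.

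[16] F. Papadopoulos, M. Kitsak, M. Á. Serrano, M. Boguñá and D. Krioukov. Popularity versus similarity in growing networks. *Nature* 489, 2012.

[17] F. Sala, C. De Sa, A. Gu and C. Ré. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.

[18] S. Steinerberger. The first eigenvector of a distance matrix is nearly constant. arXiv:2205.15920.

[19] L. Stephan and L. Massoulié. Robustness of spectral methods for community detection. arXiv:1811.05808.

[20] R. C. Wilson, E. R. Hancock, E. Pękalska and R. P. W. Duin. Spherical and hyperbolic embeddings of data. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.
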